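\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\keep}{{\rm keep}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{How Neutral Can Trimming Be?\\
Sharp Exponents for the Clean-Side Cost in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimming a contaminated calibration set distorts the law of the clean
nonconformity scores. If an anomaly filter flags clean mass $b$, thresholding
typically costs about $b$ under heteroscedasticity. We determine how far this
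cost can be reduced by discarding additional, unflagged points. For Gaussian
covariates and Gaussian noise with linearly growing scale, the optimal cost is
$b^{\pi/2+o(1)}$ as $b\to0$. One deterministic rule attains it over a
nonparametric class of clean laws. The rule needs the clean density of the
anomaly score, but no responses. No covariate rule that discards the flagged
points has a better exponent, even if the clean law is known. We obtain the
exact exponent for every Weibull-type tail and every polynomial budget of
discarded mass, with matching coverage bounds at each calibration size. We also
solve a Gaussian benchmark with overlapping contamination. There, the best
trimming rule is exponentially better than every likelihood-ratio threshold.
\end{abstract}

\section{Introduction}

A filter that removes contaminated calibration points also removes some clean
ones. If these have atypical residuals, the conformal quantile acquires a bias
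that no amount of calibration data removes. \citet{wang2026} isolated this
effect as the \emph{clean-side cost} of trimming. It is the Kolmogorov distance
$\Delta$ between the clean score laws before and after trimming. It vanishes
exactly when the rule is \emph{score-neutral}, meaning that retention is
independent of the nonconformity score on clean data.

The obstacle to neutrality is heteroscedasticity. The main benchmark in
\citet{wang2026} has the clean law
\begin{equation}\label{eq:benchmark}
  X\sim N(0,1),\qquad Y=X+0.6(1+0.6|X|)\xi,\qquad \xi\sim N(0,1),
\end{equation}
and its anomaly score flags large values of $|X|$. These points also have the
largest residuals. If the flagged region has clean mass $b$, thresholding costs
$(1+o(1))b$. This meets Wang's general bound, which says that $\Delta$ is at
most the discarded clean mass. A lower threshold costs more still. One might
conclude that $b$ is the price of removing the flagged region, and that nothing
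else should be removed.

Both conclusions are false. Among covariate rules that discard every flagged
point, the smallest cost in \eqref{eq:benchmark} is
\begin{equation*}
  \Delta=b^{\pi/2+o(1)}.
\end{equation*}
Our rule also discards a finite collection of unflagged shells. Their placement
makes the retained points imitate the missing tail. The construction does not
use the scale function or any response, and the total discarded mass can tend
to zero. The matching lower bound allows rules that know the whole clean law
and keep arbitrarily little of it. More generally, we find the optimal exponent
as an explicit function of the tail index of the anomaly score and of the
budget for discarded mass.

This changes what a good anomaly score is. Suppose the dirty covariates in
\eqref{eq:benchmark} are Gaussian with means $\pm M$. A likelihood-ratio
threshold minimises dirty retention at each level of clean retention. Its best
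worst-case gap between retained and clean score laws is
$\exp\{-(1/8+o(1))M^2\}$. We show that the optimum over all covariate rules
replaces $1/8$ by $\pi/\{2(\sqrt2+\sqrt\pi)^2\}\approx0.1547$. Optimal
detection and optimal trimming therefore have different error exponents.

\section{Background}
\label{sec:background}

\emph{Trimmed split conformal prediction.} Let $A$ be a nonconformity score,
fixed before calibration \citep{vovk2005,lei2018}. The $m$ calibration points
are i.i.d.\ from $(1-\varepsilon)P+\varepsilon Q$ with $\varepsilon\in[0,1)$
\citep{huber1964}, and an independent test point has law $P$. A fixed rule
keeps $N$ of them. The cutoff $\hat\tau_\alpha$ is the $r_N$-th smallest
retained score, where $r_n=\lceil(n+1)(1-\alpha)\rceil$. It is $+\infty$ if
$r_N>N$. The prediction set is $C_\alpha(x)=\{y:A(x,y)\le\hat\tau_\alpha\}$.

Write $p_c,p_d$ for the retention probabilities under $P,Q$, and
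$P_\keep,Q_\keep$ for the laws conditional on retention. \citet{wang2026} shows
that, given $N$, the retained points are i.i.d.\ from
\begin{equation}\label{eq:retained}
  R=(1-\tilde\varepsilon)P_\keep+\tilde\varepsilon Q_\keep,
  \qquad
  \tilde\varepsilon=\frac{\varepsilon p_d}{(1-\varepsilon)p_c+\varepsilon p_d}.
\end{equation}
Let $F_P$ be the CDF of $A$ under $P$, and similarly for other laws. Clean
coverage equals $\E F_P(\hat\tau_\alpha)$. The rank argument gives
\begin{equation}\label{eq:rank}
  \E F_R(\hat\tau_\alpha)\ \ge\ L_{\rm fs}(0):=\E\frac{r_N}{N+1}\ \ge\ 1-\alpha,
\end{equation}
and the first inequality is an equality when $F_R$ is continuous. The two-sided
and one-sided clean-side costs are
\begin{equation*}
  \Delta=\sup_a|F_{P_\keep}(a)-F_P(a)|,
  \qquad
  \Delta_+=\sup_a\{F_{P_\keep}(a)-F_P(a)\}.
\end{equation*}
Wang expresses these costs as covariances, proves $\Delta\le1-p_c$, and gives a
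sharp coverage bound for a given score-CDF gap. Those results evaluate a given
rule. We optimise over rules.

\emph{Calibration contamination.} \citet{barber2023} and \citet{clarkson2024}
bound the effect of contamination on untrimmed conformal coverage.
\citet{zhang2026} determine its worst-case effect on interval length.
\citet{bashari2025} use a small labelling budget to remove outliers from a
reference set. These works do not address the smallest distortion that a
covariate filter must cause.

\emph{Trimming and overlap.} Removing a covariate region changes the target
population in causal inference \citep{crump2009}. Smoothness can be used to
correct the resulting bias \citep{sasaki2022}. \citet{brunssmith2022} show by
duality that balancing weights have an irreducible bias when overlap fails. Our
problem is of this type, with weights in $[0,1]$ and a constraint on their
mean. We compute the exponent of this bias for an analytic class.

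\emph{Bounded mixing laws.} The closest mathematical precedent concerns
approximation of a Gaussian by a compactly supported law.
\citet{polyanskiy2020} show that Gauss--Hermite quadrature approximates its
Laplace transform much better than truncation does. Thus the idea that
conditioning can be a poor bounded approximation is not new. For Gaussian
location mixtures, \citet{polyanskiy2014} bound the loss from an amplitude
constraint between two different exponents. Here the mixtures are over scale,
the retained mass is constrained, and the exponents match.

\emph{Analytic tools.} The upper bound uses Carleman's method of inserting a
quenching function into the Cauchy integral \citep{aizenberg1993}. Our potential
is a superposition of harmonic measures, in the manner of \citet{buyarov1999}.
Its normalising constant is familiar from Freud weights \citep{saff1997}. The
lower bound uses analogues of the Chebyshev windows of \citet{dolph1946}. It
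also uses the classical device of testing a moment sequence against a square
times a sign-changing factor \citep{krein1977}.

\section{Methodology}
\label{sec:method}

The predictor and both scores are fixed throughout. In this section, $o(1)$
refers to the limit in which the anomaly threshold $t$ tends to infinity. All
proofs are in Appendix~\ref{app:proofs}.

\subsection{Setup and admissible rules}
\label{subsec:setup}

Let $S=S(X)>0$ be a covariate-only anomaly score. We assume that its clean
density $p$ satisfies
\begin{equation}\label{eq:tail}
  \lim_{s\to\infty}\frac{-\log p(s)}{s^\nu}=1
  \qquad\text{for some }\nu>0.
\end{equation}
The flagged region is $\{S>t\}$, and its clean mass is $b=P(S>t)$.

A \emph{covariate rule} is a measurable function $k$ with values in $[0,1]$ and
$p_c=\E_Pk(X)>0$. Each point is kept independently with probability $k(X)$. For
a budget $\gamma=\gamma_t\in(0,1]$, the admissible rules are
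\begin{equation*}
  \mathcal K_t=\bigl\{k:\ k=0\text{ on }\{S>t\},\quad 1-p_c\le\gamma\bigr\}.
\end{equation*}
We assume $\gamma=b^{\kappa+o(1)}$ for some $\kappa\in[0,1)$. The case
$\kappa=0$ includes no constraint ($\gamma=1$), any fixed budget, and slowly
vanishing budgets such as $1/\log(1/b)$. We write $\Delta(k,P)$ and
$\Delta_+(k,P)$ for the costs of $k$ under $P$.

Let $\HH=\{z\in\mathbb C:\Re z>0\}$. Let $\mathcal F$ be the set of holomorphic
functions on $\HH$ that have modulus at most one and are real on $(0,\infty)$.
The class $\mathcal P$ consists of all laws of $(X,A)$ with the given covariate
marginal such that
\begin{equation*}
  s\mapsto P(A>a\mid S=s)\ \text{ has a version in $\mathcal F$, for every $a$.}
\end{equation*}

The motivating example is the absolute residual in a scale model:
\begin{equation}\label{eq:scale}
  A=\sigma(X)|\xi|,\qquad \sigma(X)^q=\psi(S),\qquad
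  \xi\text{ is independent of $X$ with density}\propto e^{-|x|^q},
\end{equation}
where $q\ge1$. The variable $|\xi|^q$ is $\mathrm{Gamma}(1/q)$. It is therefore
distributed as a standard exponential times an independent
$B\sim\mathrm{Beta}(1/q,1-1/q)$, with $B=1$ if $q=1$. For $a\ge0$,
\begin{equation*}
  P(A>a\mid S=s)=\E\exp\{-a^q/(B\psi(s))\}.
\end{equation*}
Hence $P\in\mathcal P$ whenever $\psi$ extends to a holomorphic map of $\HH$
into itself. The set $\mathcal F$ is closed under averaging, so $\psi$ may also
depend on further variables that are independent of $(S,\xi)$.

For instance, take $X\sim N(0,I_d)$ and $S=\|X\|^2/2$, so that $\nu=1$. The
direction of $X$ is independent of $S$. Then $\mathcal P$ contains all models
with $\sigma(x)=c_0+\sum_jc_j|x_j|$ or $\sigma(x)^2=c_0+x^\top\Sigma x$, where
$c_0>0$, $c_j\ge0$ and $\Sigma\succeq0$. The noise may be Gaussian or any
Gaussian scale mixture.

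\subsection{The minimax clean-side cost}
\label{subsec:minimax}

Define
\begin{equation}\label{eq:constants}
  \vartheta_\nu=\Bigl(\frac2\pi\int_0^1\frac{s^\nu\,ds}{\sqrt{1-s^2}}\Bigr)^{-1}
  =\frac{\sqrt\pi\,\Gamma(1+\nu/2)}{\Gamma((1+\nu)/2)},
  \qquad
  \chi_\nu(\rho)=\frac{2\vartheta_\nu}{\pi}\int_\rho^1\arccos(s)\,\nu s^{\nu-1}ds.
\end{equation}
Integration by parts gives $\chi_\nu(0)=1$, and $\chi_\nu$ decreases strictly to
$\chi_\nu(1)=0$. Let $\rho_\kappa\in(0,1]$ solve $\chi_\nu(\rho_\kappa)=\kappa$,
and set
\begin{equation*}
  \Theta_\nu(\kappa)=\kappa+\vartheta_\nu\rho_\kappa^\nu.
\end{equation*}
This exponent decreases strictly from $\vartheta_\nu$ at $\kappa=0$ to $1$ as
$\kappa\to1$; see Lemma~\ref{lem:potential}.

\begin{theorem}[Sharp trade-off between retention and neutrality]
\label{thm:minimax}
Under the setup of Section~\ref{subsec:setup}, the following hold for all large
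$t$.
\begin{enumerate}[label=(\roman*)]
\item There is a finite union of intervals $W_t\subset(0,t]$, determined by $p$,
$t$ and the budget, such that $k_t=\mathbf 1\{S\in W_t\}$ belongs to
$\mathcal K_t$ and
\begin{equation*}
  \sup_{P\in\mathcal P}\Delta(k_t,P)\le b^{\Theta_\nu(\kappa)+o(1)}.
\end{equation*}
\item There is a law $P_t\in\mathcal P$ such that
\begin{equation*}
  \inf_{k\in\mathcal K_t}\Delta_+(k,P_t)\ge b^{\Theta_\nu(\kappa)+o(1)}.
\end{equation*}
\end{enumerate}
\end{theorem}

Thus the one-sided and two-sided minimax costs have the same exponent. Every
budget that is polynomially larger than $b$ gives a cost that is polynomially
smaller than $b$. The rule $k_t$ requires no change to the conformal algorithm.
It is fixed-threshold trimming with the anomaly score
$\mathbf 1\{S\notin W_t\}$.

Access to the responses does not improve the unconstrained minimax exponent. Let
$P_0\in\mathcal P$ be the law under which $A$ is uniform on $[0,1]$ and
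independent of $X$.

\begin{proposition}[Response-dependent rules]
\label{prop:response}
Take $\gamma=1$, and let $P_t$ be the law constructed for
Theorem~\ref{thm:minimax}(ii). Suppose a point is kept with probability
$k(X,A)$, where $k=0$ on $\{S>t\}$ and $\E_{P_0}k>0$. Then, uniformly in $k$,
\begin{equation*}
  \max\{\Delta(k,P_0),\Delta(k,P_t)\}\ge b^{\vartheta_\nu+o(1)}.
\end{equation*}
\end{proposition}

\subsection{Finite-sample coverage}

A large CDF gap need not occur near the quantile in use. The next result shows
that the minimax exponent also governs coverage at each fixed level.

\begin{corollary}[Matching coverage bounds]
\label{cor:coverage}
Suppose $Q(S\le t)=0$. For every $P\in\mathcal P$, the rule $k_t$ satisfies
\begin{equation*}
  \mathbb P\{Y_{\rm new}\in C_\alpha(X_{\rm new})\}
  \ge L_{\rm fs}(0)-b^{\Theta_\nu(\kappa)+o(1)}.
\end{equation*}
If $F_P$ is continuous, its coverage is also at most
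$L_{\rm fs}(0)+b^{\Theta_\nu(\kappa)+o(1)}$. Conversely, under the law $P_t$
constructed for Theorem~\ref{thm:minimax}(ii), every $k\in\mathcal K_t$
satisfies
\begin{equation*}
  \mathbb P\{Y_{\rm new}\in C_\alpha(X_{\rm new})\}
  \le L_{\rm fs}(0)-\alpha(1-\alpha)\,\mathbb P(\hat\tau_\alpha<\infty)\,
  b^{\Theta_\nu(\kappa)+o(1)}.
\end{equation*}
The $o(1)$ terms are uniform in $m$, $\alpha$, $\varepsilon$, $Q$, $P$ and $k$.
\end{corollary}

\subsection{A lower bound for a known regression model}

The hard law in Theorem~\ref{thm:minimax} is constructed for the purpose and
varies with $t$. Ordinary regression models are just as hard for the two-sided
cost.

\begin{theorem}[Sharpness at a fixed law]
\label{thm:fixed}
Let $P$ satisfy \eqref{eq:tail} and \eqref{eq:scale}. Suppose that
$\psi:(0,\infty)\to(0,\infty)$ is continuously differentiable, with $\psi'>0$
and $\psi'(s)\to c\in(0,\infty)$ as $s\to\infty$. Then the threshold rule
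$\mathbf 1\{S\le t\}$ has $\Delta_+=\Delta=(1+o(1))b$, and
\begin{equation*}
  \inf_{k\in\mathcal K_t}\Delta(k,P)\ge b^{\Theta_\nu(\kappa)+o(1)}.
\end{equation*}
If also $P\in\mathcal P$, the infimum equals $b^{\Theta_\nu(\kappa)+o(1)}$.
\end{theorem}

The infimum includes rules tailored to $P$. In these models, clean labels cannot
improve the exponent attained by the label-free rule $k_t$. With $\gamma=1$, the
lower bound also covers bounded nonnegative weights on the unflagged covariates,
since these are multiples of covariate rules.

\section{Results for the Heteroscedastic Benchmark}
\label{sec:benchmark}

\subsection{Perfect dirty rejection}

Consider \eqref{eq:benchmark} with $A=|Y-X|$ and $S=X^2/2$. At the true Gaussian
parameters, the Stein score-norm of \citet{wang2026} is an increasing function of
$S$, so it flags the same regions. The model has the form \eqref{eq:scale} with
$q=2$, $\nu=1$ and $\psi(s)=0.72(1+0.6\sqrt{2s})^2$. It belongs to $\mathcal P$
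and satisfies the assumptions of Theorem~\ref{thm:fixed}. The optimal trade-off
is the curve
\begin{equation*}
  \kappa=\sqrt{1-\rho^2}-\rho\arccos\rho,
  \qquad
  \Theta_1(\kappa)=\sqrt{1-\rho^2}+\rho\arcsin\rho,
  \qquad 0<\rho\le1.
\end{equation*}
The endpoint $\rho=1$ gives $b^{\pi/2+o(1)}$. At $\rho=1/2$, a budget of about
$b^{0.34}$ gives a cost of about $b^{1.13}$. Remark~\ref{rem:affine} extends the
upper bound to a fitted affine predictor.

The exponent depends on the noise. Replace the noise in \eqref{eq:benchmark} by
that of \eqref{eq:scale}, and take $S=(X^2/2)^{q/2}$. Then $\nu=2/q$, and the
unconstrained exponent is $\vartheta_{2/q}$. It equals $2$ for Laplace noise and
$\pi/2$ for Gaussian noise. It tends to $1$ as $q\to\infty$, when the noise
approaches a uniform law.

\subsection{Overlapping contamination}

We now impose no flagged region, and allow dirty points to survive. Keep the
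clean law \eqref{eq:benchmark}, fix $\varepsilon\in(0,1)$, and let
\begin{equation*}
  Q_X=\tfrac12N(M,1)+\tfrac12N(-M,1).
\end{equation*}
\citet{wang2026} uses a one-sided shift. We symmetrise it to represent an
unknown direction. If the direction were known, the rule $\mathbf 1\{X<0\}$ would
be exactly neutral through the symmetry of \eqref{eq:benchmark}.

The worst-case transfer gap of a covariate rule is
\begin{equation*}
  \mathcal L_M(k)=\sup_{Q_{Y\mid X}}\ \sup_a|F_R(a)-F_P(a)|.
\end{equation*}
It accounts for both clean distortion and retained contamination. The likelihood
ratio $dQ_X/dP_X=e^{-M^2/2}\cosh(Mx)$ increases with $|x|$. The
likelihood-ratio rules are therefore $\mathbf 1\{|X|\le T\}$.

\begin{theorem}[Optimal trimming versus optimal detection]
\label{thm:overlap}
As $M\to\infty$,
\begin{equation*}
  \inf_{T>0}\mathcal L_M(\mathbf 1\{|X|\le T\})=e^{-(1/8+o(1))M^2},
  \qquad
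  \inf_k\mathcal L_M(k)=e^{-(c_\star+o(1))M^2},
\end{equation*}
where the second infimum is over all covariate rules, and
\begin{equation*}
  c_\star=\frac{\pi}{2(\sqrt2+\sqrt\pi)^2}\approx0.1547.
\end{equation*}
The exponent $c_\star$ is attained by deterministic rules with $p_c\to1$.
\end{theorem}

The constant $1/8$ is also the best exponent for the total detection error
$(1-p_c)+p_d$. An analysis based on $\Delta\le1-p_c$ therefore cannot reach
$c_\star$. Our rule raises more false alarms than the best detector, and places
them so that their effects on the score law cancel.

\section{Discussion}

The clean-side cost depends on where clean points are removed as well as on how
many. Under analytic dependence on the anomaly score, a rule can be made much
more neutral than thresholding by discarding more. The exponent
$\Theta_\nu(\kappa)$ is the limit of this improvement. It is the same for
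worst-case coverage over $\mathcal P$ and for the CDF gap in a single known
scale model.

The results concern exponents. They do not identify lower-order factors or
quantify the gain at a particular threshold. The construction needs the clean
density of the anomaly score, and we do not analyse the cost of estimating it.
Theorems~\ref{thm:fixed} and~\ref{thm:overlap} concern the two-sided gap over
all cutoffs. At one level and one known law, coverage can be corrected by
changing the nominal level. Signed weights and abstention on anomalous test
points are outside the scope of our lower bounds.

\clearpage
\appendix

\section{Appendix roadmap}

Appendix~\ref{app:auxiliary} introduces one potential and uses it in both
directions. Lemma~\ref{lem:carleman} extrapolates into the flagged region, which
gives the upper bounds. Lemmas~\ref{lem:window} and~\ref{lem:witness} construct
a function that no admissible rule can balance. Lemma~\ref{lem:deconvolution}
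shows that a fixed scale model detects this imbalance.
Appendix~\ref{app:proofs} deduces the main results.

\section{Auxiliary results}
\label{app:auxiliary}

\subsection{Notation and the potential}

Write $L=t^\nu$, $V=S/t$ and $u_0=t^{-1/2}$. Let $p_V$ be the clean density of
$V$. Expectations of functions of $X$ are under the clean law, and
$\E_k[\,\cdot\,]=\E[k(X)\,\cdot\,]/p_c$. We drop the subscript $\nu$ from
$\vartheta$, $\chi$ and $\Theta$ when it is fixed. The class $\mathcal F$ is
invariant under dilations, so $\mathcal P$ is unchanged if $S$ is replaced by $V$.

Since $p_V(v)=tp(tv)$, $tu_0\to\infty$ and $\log t=o(L)$, condition
\eqref{eq:tail} gives, for each fixed $v_1>0$,
\begin{equation}\label{eq:ld}
  p_V(v)=e^{-L(v^\nu+o(1))}\ \text{ uniformly on }[u_0,v_1],
  \qquad
  P(V>v_1)=e^{-L(v_1^\nu+o(1))}.
\end{equation}
In particular, $b=e^{-L(1+o(1))}$ and $\gamma=e^{-L(\kappa+o(1))}$.

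For $s,v,\rho>0$, define
\begin{equation*}
  \omega_s(v)=\frac2\pi\arcsin\min\{1,s/v\},
  \quad
  U_\rho(v)=\vartheta\int_0^\rho\omega_s(v)\,\nu s^{\nu-1}ds,
  \quad
  J_\rho(v)=U_\rho(v)+v^\nu.
\end{equation*}

\begin{lemma}[Potential identities]
\label{lem:potential}
The function $U_\rho$ is nonnegative and nonincreasing. The function $J_\rho$ is
nondecreasing and equals $\vartheta\rho^\nu$ on $(0,\rho]$. For $\rho\le1$,
\begin{equation*}
  J_\rho(1)=\vartheta\rho^\nu+\chi(\rho).
\end{equation*}
Hence $\Theta(\kappa)=J_{\rho_\kappa}(1)=1+U_{\rho_\kappa}(1)$. This quantity
decreases strictly from $\vartheta$ to $1$ in $\kappa$, and is continuous in
$\nu$.
\end{lemma}

\begin{proof}
We have $1-\omega_s(v)=\frac2\pi\arccos(s/v)$ for $s\le v$, and
$1-\omega_s(v)=0$ otherwise. Scaling and $\chi(0)=1$ give
$\vartheta\int_0^\infty\{1-\omega_s(v)\}\nu s^{\nu-1}ds=v^\nu$. Therefore
\begin{equation*}
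  J_\rho(v)=\vartheta\rho^\nu
  +\vartheta\int_\rho^\infty\{1-\omega_s(v)\}\,\nu s^{\nu-1}ds.
\end{equation*}
The claims about $U_\rho$ and $J_\rho$ follow, because $\omega_s(v)$ is
nonincreasing in $v$. The value $U_\rho(1)$ increases strictly from zero with
$\rho$, while $\rho_\kappa$ decreases strictly from one to zero. Finally,
$\chi_\nu(\rho)$ is jointly continuous and strictly decreasing in $\rho$. Thus
$\rho_\kappa$ and $\Theta_\nu(\kappa)$ are continuous in $\nu$.
\end{proof}

We use principal branches. On $\HH\setminus[1,\infty)$, the function $\arcsin$
is holomorphic, with real part in $(0,\pi/2)$. It has continuous boundary values
on the imaginary axis and on each side of $[1,\infty)$. Their real parts are $0$
and $\pi/2$, respectively. The values on the two sides of the cut are complex
conjugates. Also, $\arccos=\pi/2-\arcsin$.

\subsection{Extrapolation into the flagged region}

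\begin{lemma}[Extrapolation formula]
\label{lem:carleman}
Fix $\rho\in(0,1)$ and an integer $n\ge0$. There is a real kernel
$\Lambda(u,v)$, defined for $0<u<\rho$ and $v\ge1$, such that every
$f\in\mathcal F$ satisfies
\begin{equation*}
  \Bigl|f(v)-\int_0^\rho f(u)\Lambda(u,v)\,du\Bigr|\le2^ne^{-LU_\rho(v)}.
\end{equation*}
Moreover,
\begin{equation*}
  |\Lambda(u,v)|\le\frac{2^nu^n}{1-\rho^2}\,e^{L\{U_\rho(u)-U_\rho(v)\}}.
\end{equation*}
\end{lemma}

\begin{proof}
On $\Omega=\HH\setminus(0,\rho]$, define the holomorphic function
\begin{equation*}
  \Xi(z)=\Bigl(\frac z{1+z}\Bigr)^n
  \exp\Bigl\{\frac{2L\vartheta}\pi\int_0^\rho\arcsin(s/z)\,\nu s^{\nu-1}ds\Bigr\}.
\end{equation*}
It is bounded by $e^{L\vartheta\rho^\nu}$ and has continuous one-sided boundary
values away from the origin. On the imaginary axis, $|\Xi|\le1$. Its values
$\Xi_\pm(u)$ above and below the slit are conjugate, and
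$|\Xi_\pm(u)|\le u^ne^{LU_\rho(u)}$. For $v\ge1$, it is real and satisfies
$\Xi(v)\ge2^{-n}e^{LU_\rho(v)}$.

Assume first that $f$ is continuous on the closed half-plane. Integrate
\begin{equation*}
  \frac1{2\pi i}\,f(z)\,\Xi(z)\,\frac{2v}{z^2-v^2}
\end{equation*}
around the positively oriented boundary of $\Omega$. The only pole inside is
$v$, so the integral equals $f(v)\Xi(v)$. Large arcs and small arcs around zero
contribute nothing in the limit, since $f\Xi$ is bounded. The contribution of
the imaginary axis has modulus at most
\begin{equation*}
  \frac1{2\pi}\int_{\mathbb R}\frac{2v}{y^2+v^2}\,dy=1.
\end{equation*}
The two sides of the slit contribute $\Xi(v)\int_0^\rho f(u)\Lambda(u,v)\,du$,
where
\begin{equation*}
  \Lambda(u,v)=\frac{2v\,\Im\Xi_+(u)}{\pi(u^2-v^2)\,\Xi(v)}.
\end{equation*}
Dividing by $\Xi(v)$ gives the first bound. The second follows from
$v/(v^2-u^2)\le1/(1-\rho^2)$. For general $f$, apply the result to
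$f(\cdot+x)$ and let $x\downarrow0$.
\end{proof}

\subsection{A function that cannot be balanced}

\begin{lemma}[Products of windows]
\label{lem:window}
Fix $\rho>0$ and $\lambda\ge1$. There is a constant $C$ such that, for each
$L\ge1$, some $g\in\mathcal F$ satisfies
\begin{equation*}
  0\le g(v)\le e^{-\lambda LU_\rho(v)+C\sqrt L}\quad(v>0),
  \qquad
  g(v)\ge e^{-\lambda LU_\rho(v)-C\sqrt L}\quad(v\ge\rho).
\end{equation*}
\end{lemma}

\begin{proof}
For $s,y>0$, let
\begin{equation*}
  c_s(z)=\frac{\cosh\{(2y/\pi)\arccos(s/z)\}}{\cosh y}.
\end{equation*}
On the two sides of $(0,s]$, the values of $\arccos(s/z)$ are purely imaginary
and opposite. Since $\cosh$ is even, $c_s$ extends continuously across this
segment. By Morera's theorem it is holomorphic on $\HH$. The inequality
$|\cosh w|\le\cosh(\Re w)$ shows that $c_s\in\mathcal F$. It also gives
\begin{equation*}
  |c_s(v)|\le\frac{\cosh\{y(1-\omega_s(v))\}}{\cosh y}\qquad(v>0),
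\end{equation*}
with equality for $v\ge s$. The ratio on the right lies between
$\frac12e^{-y\omega_s(v)}$ and $2e^{-y\omega_s(v)}$.

Set $\ell=\lceil\sqrt L\rceil$, $s_j=\rho(j/\ell)^{1/\nu}$ and
$y=\lambda L\vartheta\rho^\nu/(2\ell)$. Let $g=\prod_{j=1}^\ell c_{s_j}^2$. The
map $s\mapsto\omega_s(v)$ is nondecreasing with values in $[0,1]$. Comparing its
Riemann sum with the integral gives, for every $v>0$,
\begin{equation*}
  0\le2y\sum_{j=1}^\ell\omega_{s_j}(v)-\lambda LU_\rho(v)\le2y.
\end{equation*}
Both $y$ and $\ell$ are $O(\sqrt L)$, which proves the bounds.
\end{proof}

\begin{lemma}[A common witness for all rules]
\label{lem:witness}
Fix $\delta>0$. For all large $t$, there is $f\in\mathcal F$ with
\begin{equation}\label{eq:decay}
  |f(z)|\le\frac{|z|}{|1+z|^2}\le\min\Bigl\{\frac12,|z|,\frac1{|z|}\Bigr\}
  \qquad(z\in\HH),
\end{equation}
such that
\begin{equation}\label{eq:witness}
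  \E f(V)-\E_kf(V)\ge e^{-L(\Theta(\kappa)+\delta)}
  \qquad\text{for every }k\in\mathcal K_t.
\end{equation}
If $\kappa=0$, then in addition
\begin{equation}\label{eq:extra}
  f\le0\text{ on }(0,1],\qquad
  \E f(V)\ge e^{-L(\vartheta+\delta)},\qquad
  f(v)\le e^{L\{(1+\delta)v^\nu-\vartheta+\delta\}}\quad(v>0).
\end{equation}
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:window}, with $\rho$ and $\lambda$ chosen below. By
Lemma~\ref{lem:potential}, $U_\rho(v)\ge\vartheta\rho^\nu-v^\nu$. Hence
\begin{equation}\label{eq:envelope}
  g(v)\le\exp\{-\lambda L(\vartheta\rho^\nu-v^\nu)+C\sqrt L\}.
\end{equation}
On $[u_0,1]$, combine this bound with \eqref{eq:ld}. On $(0,u_0)$, use
$v^\nu=o(1)$. We obtain
\begin{equation}\label{eq:inside}
  \E[g(V);V\le1]\le\exp\{-L(\lambda\vartheta\rho^\nu-(\lambda-1)-o(1))\}.
\end{equation}
Put $v_*=\max\{1,\rho\}$. Since $U_\rho$ is nonincreasing, the lower bound on $g$
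and \eqref{eq:ld} give
\begin{equation}\label{eq:outside}
  \E[g(V);v_*<V\le2v_*]\ge\exp\{-L(\lambda U_\rho(v_*)+v_*^\nu+o(1))\}.
\end{equation}

\emph{Case 1: $\kappa>0$.} Take $\lambda=1$, and choose
$\rho\in(\rho_\kappa,1)$ with $J_\rho(1)<\Theta(\kappa)+\delta$. Let
$f(z)=zg(z)/(1+z)^2$. This function is nonnegative on $(0,\infty)$. Every
$k\in\mathcal K_t$ has $k/p_c\le\mathbf 1\{V\le1\}/(1-\gamma)$. Therefore
\begin{align*}
  \E f(V)-\E_kf(V)
  &\ge\E[f(V);V>1]-\frac\gamma{1-\gamma}\E[f(V);V\le1]\\
  &\ge e^{-L(J_\rho(1)+o(1))}-e^{-L(\kappa+\vartheta\rho^\nu-o(1))}.
\end{align*}
Since $\rho>\rho_\kappa$, we have
$J_\rho(1)=\chi(\rho)+\vartheta\rho^\nu<\kappa+\vartheta\rho^\nu$. The first
term dominates, proving \eqref{eq:witness}.

\emph{Case 2: $\kappa=0$.} Choose $\lambda\in(1,1+\delta)$ and $\rho>1$ with
$\lambda\vartheta\rho^\nu<\vartheta+\delta$. Let
\begin{equation*}
  f(z)=\frac{z(z-1)}{(1+z)^3}\,g(z).
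\end{equation*}
Then \eqref{eq:decay} holds because $|z-1|\le|z+1|$ on $\HH$. The function $f$
is nonpositive on $(0,1]$ and nonnegative on $[1,\infty)$. Its rational factor
is bounded below by a positive constant on $[\rho,2\rho]$. The exponent in
\eqref{eq:outside} is now
\begin{equation*}
  \lambda U_\rho(\rho)+\rho^\nu=\lambda\vartheta\rho^\nu-(\lambda-1)\rho^\nu.
\end{equation*}
This is strictly smaller than the exponent in \eqref{eq:inside}, and smaller
than $\vartheta+\delta$. The positive part of $f$ therefore dominates, and
$\E f(V)\ge e^{-L(\vartheta+\delta)}$ for large $t$. Every $k\in\mathcal K_t$ has
$\E_kf(V)\le0$, so \eqref{eq:witness} follows. The last bound in
\eqref{eq:extra} follows from $f\le g$ and \eqref{eq:envelope}.
\end{proof}

\subsection{Deconvolution in a scale model}

\begin{lemma}[Score laws detect imbalance]
\label{lem:deconvolution}
Let $P$ be as in Theorem~\ref{thm:fixed}. Fix $\zeta>0$, and put
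$S'=\{\psi(S)/c\}^{1/(1+\zeta)}$. There is a constant $C=C(q,\zeta)$ such that
\begin{equation*}
  |\E f(S'/t')-\E_kf(S'/t')|\le C\,\Delta(k,P)
\end{equation*}
for every $t'>0$, every covariate rule $k$, and every $f\in\mathcal F$
satisfying \eqref{eq:decay}.
\end{lemma}

\begin{proof}
Let $Z_0=(1+\zeta)\log(S'/t')$ and $Z_1=\log|\xi|^q$. Then $Z_0+Z_1$ equals
$q\log A$ plus a constant. Its CDFs under $P$ and $P_\keep$ differ by at most
$\Delta(k,P)$. Under both laws, $Z_1$ is independent of $Z_0$ and has
characteristic function
\begin{equation*}
  \phi(x)=\Gamma(1/q+ix)/\Gamma(1/q).
\end{equation*}

The function $H(y)=f(e^{y/(1+\zeta)})$ is holomorphic for
$|\Im y|<(1+\zeta)\pi/2$. By \eqref{eq:decay}, it satisfies
$|H(y)|\le e^{-|\Re y|/(1+\zeta)}$ there. Shifting the contour in
$\widehat H(x)=\int H(y)e^{-ixy}dy$ gives
\begin{equation*}
  |\widehat H(x)|+|\widehat H'(x)|\le Ce^{-(1+\zeta/2)\pi|x|/2}.
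\end{equation*}
The function $1/\phi$ is entire. Stirling's formula on $|\Im x|\le1$ and
Cauchy's estimate give, for real $x$,
\begin{equation*}
  |1/\phi(x)|+|(1/\phi)'(x)|\le Ce^{(1+\zeta/4)\pi|x|/2}.
\end{equation*}
We may therefore define the bounded smooth function
\begin{equation*}
  G(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat H(x)}{\phi(x)}\,e^{ixy}dx.
\end{equation*}
Fourier inversion gives $\E G(y+Z_1)=H(y)$. The function
$x\widehat H(x)/\phi(x)$ and its derivative have $L^2$ norms at most $C$. By
Cauchy--Schwarz and Plancherel,
\begin{equation*}
  \|G'\|_1\le\sqrt2\,\|(1+|y|)G'\|_2\le C.
\end{equation*}
The difference in the lemma equals the difference of the means of $G(Z_0+Z_1)$
under $P$ and $P_\keep$. Integration by parts bounds it by
$\|G'\|_1\Delta(k,P)$.
\end{proof}

\section{Proofs of the main results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:minimax}}

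\begin{proof}[Proof of part (i)]
Fix $\rho\in(0,\rho_\kappa)$, so that $\rho<1$ and $\chi(\rho)>\kappa$. Apply
Lemma~\ref{lem:carleman} with $n=\lceil L/\sqrt{\log t}\rceil$. Then
$2^n=e^{o(L)}$ and $u_0^n\le\exp(-\frac12L\sqrt{\log t})$.

\emph{Step 1: integrate the extrapolation formula.} Define
\begin{equation*}
  I=2^n\E[e^{-LU_\rho(V)};V>1],
  \qquad
  w(u)=\E[\Lambda(u,V);V>1].
\end{equation*}
Let $v_1=J_\rho(1)^{1/\nu}$. On $[1,v_1]$, use \eqref{eq:ld} and
$J_\rho(v)\ge J_\rho(1)$. On $(v_1,\infty)$, use \eqref{eq:ld} and $U_\rho\ge0$.
This gives $I\le e^{-L(J_\rho(1)-o(1))}$. For $u<\rho$, we have
$U_\rho(u)=\vartheta\rho^\nu-u^\nu$. The bound on $\Lambda$ then gives, uniformly
in $u$,
\begin{equation}\label{eq:w}
  |w(u)|\le u^n\exp\{-L(u^\nu+\chi(\rho)-o(1))\}.
\end{equation}
By the bound on $u_0^n$,
\begin{equation*}
  \delta_t:=I+\int_0^{u_0}|w(u)|\,du\le e^{-L(J_\rho(1)-o(1))}.
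\end{equation*}
Lemma~\ref{lem:carleman} and Fubini's theorem yield
\begin{equation}\label{eq:imitate}
  \Bigl|\E[f(V);V>1]-\int_{u_0}^\rho f(u)w(u)\,du\Bigr|\le\delta_t
  \qquad(f\in\mathcal F).
\end{equation}

\emph{Step 2: a randomised rule.} Let $h=w/p_V$ on $[u_0,\rho)$, and $h=0$
elsewhere. By \eqref{eq:ld} and \eqref{eq:w},
\begin{equation*}
  \eta:=\sup|h|\le e^{-L(\chi(\rho)-o(1))}.
\end{equation*}
For large $t$ we have $\eta<1$. The function
\begin{equation*}
  k=\frac{1+h(V)}{1+\eta}\,\mathbf 1\{V\le1\}
\end{equation*}
then takes values in $[0,1]$. Inequality \eqref{eq:imitate} becomes
\begin{equation}\label{eq:balance}
  |(1+\eta)\E[kf(V)]-\E f(V)|\le\delta_t\qquad(f\in\mathcal F).
\end{equation}
Taking $f=1$ gives $|(1+\eta)p_c-1|\le\delta_t$. Hence
\begin{equation*}
  1-p_c\le\eta+\delta_t\le e^{-L(\chi(\rho)-o(1))}\le\gamma
\end{equation*}
for large $t$. Thus $k\in\mathcal K_t$.

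\emph{Step 3: a deterministic rule.} Choose $u_1\in(0,1)$ with
$P(V\le u_1)\le\delta_t$. Partition $(0,1]$ into $(0,u_1]$ and finitely many
intervals of length at most $u_1\delta_t$. In each cell $D$, select an initial
subinterval of clean mass $\E[k;V\in D]$. This is possible because $V$ has a
density. Let $k_t$ keep exactly the points with $V$ in a selected subinterval.
It has the same $p_c$ as $k$, so $k_t\in\mathcal K_t$.

Cauchy's estimate gives $|f'(v)|\le1/v$ for $f\in\mathcal F$. Thus $f$ varies by
at most $\delta_t$ on each cell except the first. It follows that
$|\E[(k_t-k)f(V)]|\le2\delta_t$. Together with \eqref{eq:balance}, this gives
\begin{equation*}
  |(1+\eta)p_c\,\E_{k_t}f(V)-\E f(V)|\le5\delta_t,
  \qquad\text{and so}\qquad
  |\E_{k_t}f(V)-\E f(V)|\le6\delta_t.
\end{equation*}
For $P\in\mathcal P$, take $f(v)=P(A>a\mid V=v)$. Since $k_t$ is a function of
$V$, we obtain $\Delta(k_t,P)\le6\delta_t\le b^{J_\rho(1)-o(1)}$. Finally, let
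$\rho\uparrow\rho_\kappa$ sufficiently slowly as $t\to\infty$. Then
$J_\rho(1)\to\Theta(\kappa)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Take $f$ from Lemma~\ref{lem:witness}, with $\delta\to0$ sufficiently slowly.
Define $P_t$ by letting $A$ take values in $[0,1]$, with
\begin{equation}\label{eq:hard}
  P_t(A>a\mid X)=(1-a)\{1+af(V)\},\qquad0\le a\le1.
\end{equation}
The conditional density is $1+(2a-1)f(V)$, which is at least $1/2$. The right
side of \eqref{eq:hard} is holomorphic in $V$, with modulus at most
$(1-a)(1+a)\le1$. Thus $P_t\in\mathcal P$. For $P=P_t$ and any covariate rule,
\begin{equation}\label{eq:gap}
  F_{P_\keep}(a)-F_P(a)=a(1-a)D_k,
  \qquad D_k:=\E f(V)-\E_kf(V).
\end{equation}
By \eqref{eq:witness}, $D_k\ge b^{\Theta(\kappa)+o(1)}$ uniformly over
$\mathcal K_t$. Taking $a=1/2$ completes the proof.
\end{proof}

\begin{remark}[Fitted affine predictors]
\label{rem:affine}
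In \eqref{eq:benchmark}, let $A=|Y-\hat f(X)|$ for a fixed affine $\hat f$. On
each half-line, $P(A>a\mid X=x)$ is a sum of two terms
$\bar\Phi\{c'+c''/(1+0.6|x|)\}$. Here $\bar\Phi$ is the Gaussian survival
function, $c'$ and $c''$ are real, and $c'$ does not depend on $a$. The entire
function $\bar\Phi$ is bounded on $\{|\arg(\pm z)|\le\pi/4\}$. A translate of a
strictly narrower double sector lies in this set, apart from a bounded part.
Hence, for each $\zeta>0$, the conditional tails given $S^{1+\zeta}$ lie in
$C\mathcal F$, with $C=C(\zeta,\hat f)$. The rule built for $S^{1+\zeta}$
therefore attains the exponent $\Theta_{1/(1+\zeta)}(\kappa)$. This tends to
$\Theta_1(\kappa)$ as $\zeta\downarrow0$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:response}}

\begin{proof}
The likelihood ratio of $P_t$ to $P_0$ is $1+(2A-1)f(V)$. By \eqref{eq:extra},
$f(V)\le0$ wherever $k>0$. On that set, the ratio is at least one if $A\le1/2$,
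and at most one otherwise. Passing from $P_0$ to $P_t$ therefore cannot decrease
$\E[k;A\le1/2]$ or increase $\E[k;A>1/2]$. So it cannot decrease
$F_{P_\keep}(1/2)$. However, it decreases $F_P(1/2)$ by $\E f(V)/4$. One of the
two distortions is thus at least $\E f(V)/8\ge b^{\vartheta+o(1)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coverage}}

\begin{proof}
Since $p_d=0$, we have $R=P_\keep$. Thus
$|\E F_P(\hat\tau_\alpha)-\E F_R(\hat\tau_\alpha)|\le\Delta$. The claims about
$k_t$ follow from \eqref{eq:rank} and Theorem~\ref{thm:minimax}(i).

Under $P_t$, the CDF $F_R$ is continuous. By \eqref{eq:rank} and \eqref{eq:gap},
the coverage equals
\begin{equation*}
  L_{\rm fs}(0)
  -D_k\,\E[\hat\tau_\alpha(1-\hat\tau_\alpha);\hat\tau_\alpha<\infty].
\end{equation*}
Put $x=\E_kf(V)\in[-1/2,1/2]$. For $a\in[0,1]$,
\begin{equation*}
  F_R(a)\{1-F_R(a)\}=a(1-a)\{1-(1-a)x\}(1+ax)\le\tfrac32a(1-a).
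\end{equation*}
Given $N=n$ with $r_n\le n$, the variable $B=F_R(\hat\tau_\alpha)$ is
$\mathrm{Beta}(r_n,n+1-r_n)$. In this case
$n+1-r_n=\lfloor\alpha(n+1)\rfloor\ge\alpha(n+1)/2$, and $n\ge1$. Therefore
\begin{equation*}
  \E[B(1-B)\mid N=n]=\frac{r_n(n+1-r_n)}{(n+1)(n+2)}\ge\frac{\alpha(1-\alpha)}3.
\end{equation*}
The deficit is at least
$\frac29\alpha(1-\alpha)\,\mathbb P(\hat\tau_\alpha<\infty)D_k$. The factor
$2/9$ is absorbed into $b^{o(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
For the threshold rule, let $P_{\rm drop}=P(\,\cdot\mid S>t)$. As in
\citet{wang2026}, the identity $P=(1-b)P_\keep+bP_{\rm drop}$ gives
\begin{equation*}
  F_{P_\keep}-F_P=b\,(F_{P_\keep}-F_{P_{\rm drop}}).
\end{equation*}
This lies in $[0,b]$ because $\psi$ is increasing. At $a=t^{1/(2q)}$, we have
$F_{P_\keep}(a)\ge F_P(a)\to1$ and
$F_{P_{\rm drop}}(a)\le\mathbb P\{|\xi|^q\le\sqrt t/\psi(t)\}\to0$. Hence
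$\Delta_+=\Delta=(1+o(1))b$.

For the lower bound, fix $\zeta>0$. Let $S'$ be as in
Lemma~\ref{lem:deconvolution}, and put $t'=\{\psi(t)/c\}^{1/(1+\zeta)}$ and
$\nu'=(1+\zeta)\nu$. The map $s\mapsto s'$ is increasing. It satisfies
$(s')^{\nu'}\sim s^\nu$ and $\log(ds'/ds)=O(\log s)$ as $s\to\infty$. Thus $S'$
satisfies \eqref{eq:tail} with index $\nu'$. Since $\{S'>t'\}=\{S>t\}$, the
mass $b$ and the class $\mathcal K_t$ are unchanged.

Apply Lemma~\ref{lem:witness} to $(S',t')$, and then apply
Lemma~\ref{lem:deconvolution}. For each $\delta>0$, this gives
\begin{equation*}
  \inf_{k\in\mathcal K_t}\Delta(k,P)\ge b^{\Theta_{\nu'}(\kappa)+\delta+o(1)}.
\end{equation*}
Let $\delta,\zeta\downarrow0$ and use the continuity in
Lemma~\ref{lem:potential}. If $P\in\mathcal P$, Theorem~\ref{thm:minimax}(i)
gives the matching upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}

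\begin{proof}
\emph{Step 1: reduction to the two costs.} By \eqref{eq:retained},
$\mathcal L_M(k)\le\Delta+\tilde\varepsilon$. For lower bounds, take the dirty
score independent of $X$. Giving it the clean score law shows that
$\mathcal L_M(k)\ge(1-\tilde\varepsilon)\Delta\ge\Delta-\tilde\varepsilon$.
Setting it equal to $0$ or to $2$ gives two values of $F_R(1)$ that differ by
$\tilde\varepsilon$. Hence $\mathcal L_M(k)\ge\tilde\varepsilon/2$. Together,
these give $\mathcal L_M(k)\ge(\Delta+\tilde\varepsilon)/5$. Up to constants
depending only on $\varepsilon$,
\begin{equation}\label{eq:two-costs}
  \mathcal L_M(k)\asymp\Delta(k,P)+\min\{1,p_d/p_c\}.
\end{equation}

\emph{Step 2: likelihood-ratio rules.} The conditional score CDF decreases with
$|x|$, so the cost $\Delta$ of $\mathbf 1\{|X|\le T\}$ is nonincreasing in $T$.
The probability $p_d$ is nondecreasing in $T$. At $T=M/2$, both equal
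$e^{-(1/8+o(1))M^2}$, by Theorem~\ref{thm:fixed} and Gaussian tail asymptotics.
Also $p_c\to1$ at this threshold. The first claim follows from
\eqref{eq:two-costs}.

\emph{Step 3: upper bound for general rules.} Set $T=M/(1+\sqrt{\pi/2})$ and
$t=T^2/2$. Then $T<M/2$ and
\begin{equation}\label{eq:equalise}
  \frac\pi2\,t=\frac{(M-T)^2}2=c_\star M^2.
\end{equation}
Use the rule $k_t$ for $S=X^2/2$ with $\gamma=1/M$, so that $\kappa=0$. It has
$p_c\ge1-1/M$ and $\Delta\le e^{-(c_\star+o(1))M^2}$. It keeps no point with
$|X|>T$. Therefore $p_d\le e^{-(M-T)^2/2}=e^{-c_\star M^2}$, and
\eqref{eq:two-costs} gives the upper bound.

\emph{Step 4: lower bound for general rules.} Keep these values of $T$ and $t$,
and fix $\delta_0>0$. Define $S'$, $t'$ and $\nu'=1+\zeta$ as in the proof of
Theorem~\ref{thm:fixed}. Take $f$ from Lemma~\ref{lem:witness}, applied to
$(S',t')$ with $\gamma=1$. Write $\varphi(x)=f(S'(x)/t')$.

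We have $(t')^{\nu'}\sim t$, and $S'(x)^{\nu'}=(1+o(1))x^2/2$ uniformly for
$|x|\ge T$. Moreover, $\vartheta_{\nu'}\to\pi/2$ as $\zeta\downarrow0$. Choose
$\zeta$ and $\delta$ small in terms of $\delta_0$. For large $M$,
\eqref{eq:extra} and \eqref{eq:equalise} give $\varphi\le0$ on $[-T,T]$ and
\begin{equation*}
  \E\varphi(X)\ge e^{-(c_\star+\delta_0)M^2},
  \qquad
  \varphi(x)\le e^{x^2/2-(c_\star-\delta_0)M^2}\quad(T\le|x|\le M/2).
\end{equation*}

The likelihood ratio $\mathrm{LR}=dQ_X/dP_X$ satisfies
$\mathrm{LR}(x)\ge\frac12e^{M|x|-M^2/2}$. For $T\le|x|\le M/2$, it follows that
\begin{equation*}
  \frac{\varphi(x)}{\mathrm{LR}(x)}
  \le2e^{(M-|x|)^2/2-(c_\star-\delta_0)M^2}\le2e^{\delta_0M^2}.
\end{equation*}
For $|x|\ge M/2$, we have $\varphi\le1\le2\,\mathrm{LR}$. Thus
$\varphi\le2e^{\delta_0M^2}\mathrm{LR}$ everywhere. Every covariate rule has
$\E_k\mathrm{LR}(X)=p_d/p_c$. Lemma~\ref{lem:deconvolution}, which places no
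restriction on the support of $k$, now gives
\begin{equation*}
  e^{-(c_\star+\delta_0)M^2}\le\E\varphi(X)
  \le C\Delta(k,P)+\E_k\varphi(X)
  \le C\Delta(k,P)+2e^{\delta_0M^2}\frac{p_d}{p_c}.
\end{equation*}
By \eqref{eq:two-costs},
$\inf_k\mathcal L_M(k)\ge e^{-(c_\star+2\delta_0+o(1))M^2}$. Since $\delta_0$ was
arbitrary, the proof is complete.
\end{proof}

\end{document}
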